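\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fav}{\alpha^*}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\defprob}[3]{\begin{center}\fbox{\parbox{0.93\textwidth}{%
\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Question:} #3}}\end{center}}

\title{Tight ETH Bounds for Controlling Knockout Tournaments\\ Without Perfect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bla\v{z}ej, Gupta, Ramanujan and Strulo showed that the simultaneous and probabilistic versions of tournament fixing are fixed-parameter tractable. Their parameter $k$ is the number of uncertain matches plus the feedback arc set number of the certain ones, and their time bounds are at least doubly exponential in $k$. We show that, under the Exponential Time Hypothesis (ETH), the optimal dependence for solving either problem exactly is $2^{\Theta(k\log k)}$. The lower bounds hold with $n=O(k)$ players and with no cycle among the certain results. Thus, under ETH, trying every seeding is optimal up to a constant factor in the exponent, although perfect information allows time $2^n n^{O(1)}$. Our probabilistic instances use rational probabilities with polynomially many bits.
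\end{abstract}

\section{Introduction}

The organizer of a single-elimination tournament on $n$ players chooses a \emph{seeding}, that is, a placement of the players at the leaves of a perfect binary tree. If the result of every possible match is known, then deciding whether some seeding makes a favorite $\fav$ win is the \textsc{Tournament Fixing} problem (TF). This problem is NP-hard~\cite{Aziz}, but it can be solved in time $2^n n^{O(1)}$~\cite{KimVW}, far less than is needed to inspect all $2^{\Theta(n\log n)}$ seedings.

Bla\v{z}ej, Gupta, Ramanujan and Strulo~\cite{BGRS} studied two versions in which the organizer knows less. In \textsc{Probabilistic Tournament Fixing} (PTF), which goes back to Vu, Altman and Shoham~\cite{Vu}, each match has given odds and $\fav$ must win with at least a given probability. In \textsc{Simultaneous Tournament Fixing} (STF), several complete predictions are given and one seeding must succeed under all of them. Let $k_1$ be the number of pairs of players whose result is in doubt, let $k_2$ be the feedback arc set number of the digraph of the remaining results, and put $k=k_1+k_2$. The main theorems of~\cite{BGRS} say that both problems are fixed-parameter tractable in $k$.

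The time bounds proved there are at least doubly exponential in $k$. This leaves open how much uncertainty really costs. For instance, might each doubtful match only multiply the running time by a constant?

\paragraph*{Our contributions}
We rule this out under ETH, and we determine the optimal dependence on $k$ for both problems. Throughout, $L$ is the bit length of the input, and probabilities are rational numbers written in binary.

\textbf{Lower bounds.} Assuming ETH, neither STF nor PTF can be solved in time $2^{o(n\log n)}L^{O(1)}$, even when $k_2=0$ and $k_1\le n$ (Theorems~\ref{thm:stf} and~\ref{thm:ptf}). Hence neither can be solved in time $f(k_2)\,2^{o(k_1\log k_1)}L^{O(1)}$, for any function $f$.

\textbf{A matching algorithm.} Both problems can be solved in time $2^{O(k\log k)}L^{O(1)}$ (Theorem~\ref{thm:alg}).

\textbf{Consequences for exact algorithms.} Under ETH, the single-exponential algorithms for TF have no counterpart for PTF. Exhaustive search has the optimal exponent, up to a constant factor, even if all but $n$ of the $\binom n2$ possible matches follow a fixed ranking with certainty.

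\paragraph*{The ideas behind the lower bounds}
We first build a tournament with $128r$ players and $8r+1$ back arcs in which a winning seeding has essentially one choice to make: a permutation $\pi$ of $r$ gadgets. For STF, further predictions then test $\pi$.

PTF is harder to handle. With only $O(r)$ probabilities available, we cannot write down a weight for each of the $r^2$ possible pairs $(i,\pi(i))$. We therefore prove that it already takes time $2^{\Omega(r\log r)}$, under ETH, to decide whether $\sum_i a_ib_{\pi(i)}=t$ for some $\pi$. We then choose the odds so that the winning probability is a concave quadratic in a product that approximates an affine function of this sum.

\subsection{Related work}

Ramanujan and Szeider~\cite{RS} proved that TF is fixed-parameter tractable in the feedback arc set number $k$. Gupta et al.~\cite{GRSZ} improved the dependence to $2^{O(k\log k)}$, and Zehavi~\cite{Zehavi} obtained the same dependence on the feedback vertex set number. Our algorithm uses the player types of~\cite{RS} and the blueprint subtree of~\cite{BGRS}. The saving comes from recording much less about each path of that subtree.

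On the negative side, the reduction of Aziz et al.~\cite{Aziz} uses linearly many players, so it excludes time $2^{o(n)}$ for TF under ETH. Liu et al.~\cite{Liu} use this to obtain a lower bound in the out-degree of the favorite. We know of no earlier lower bound for PTF or STF that is superexponential in $n$ or in $k$.

Slightly superexponential lower bounds were developed by Lokshtanov, Marx and Saurabh~\cite{LMS}; see also Kim and Gon\c{c}alves~\cite{KG} for constraints on permutations. The closest predecessor of our arithmetic problem is due to Soca\l a~\cite{Socala}. He proved such a bound for finding perfect matchings of equal weight in two bipartite graphs with \emph{arbitrary} edge weights. Like him, we give each literal occurrence its own binary digit. Our weights, however, must have the form $a_ib_j$, as in Shamir's permuted kernel problem~\cite{Shamir}, and we achieve this by Chinese remaindering. Grouping variables and then guessing multiplicities, to turn a map into a bijection, follows Cygan et al.~\cite{Cygan}.

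\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$, and logarithms have base $2$. The player set $N$ has size $n$, a power of $2$, and $T$ is the perfect binary tree with $n$ leaves. Leaves have height $0$, and the matches of round $h$ are played at height $h$. A seeding is a bijection between the leaves and $N$. In a \emph{tournament digraph}, each pair of players is joined by exactly one arc, and the arc $pq$ means that $p$ beats $q$.

Given a linear order $\prec$ on $N$, an arc $pq$ is \emph{forward} if $p\prec q$ and is a \emph{back arc} otherwise. So earlier players are stronger, and a tournament digraph is specified by its back arcs. The \emph{feedback arc set number} of a digraph is the least number of back arcs over all orders.

\defprob{Simultaneous Tournament Fixing (STF)}
{Tournament digraphs $D_1,\dots,D_m$ on $N$, and $\fav\in N$.}
{Is there one seeding under which $\fav$ wins in each of $D_1,\dots,D_m$?}

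The arcs common to all the $D_i$ form the \emph{shared digraph}, and the other pairs are \emph{private}.

\defprob{Probabilistic Tournament Fixing (PTF)}
{Rationals $P(p,q)=1-P(q,p)\in[0,1]$ for distinct $p,q\in N$, a player $\fav$, and a rational $p^*\in[0,1]$.}
{If $p$ beats $q$ with probability $P(p,q)$, independently for all pairs, is there a seeding under which $\fav$ wins with probability at least $p^*$?}

The arcs of probability $1$ form the \emph{certainty digraph}, and the other pairs are \emph{uncertain}. In the two problems, $k_1$ counts the private or uncertain pairs, and $k_2$ is the feedback arc set number of the shared or certainty digraph.

We use ETH through the following consequence of the sparsification lemma.

\begin{proposition}[\cite{IPZ}]\label{prop:eth}
Assuming ETH, there is $c_0>0$ such that satisfiability of 3-CNF formulas with at most $\nu$ variables and at most $\nu$ clauses cannot be decided in time $O(2^{c_0\nu})$.
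\end{proposition}

\section{The Lower Bound for STF and its Analysis}\label{sec:stf}

\begin{theorem}\label{thm:stf}
Assuming ETH, there is $c>0$ such that STF cannot be solved in time $2^{cn\log n}L^{O(1)}$, even if the shared digraph is acyclic, at most $n$ pairs are private, and $m=O(n\log n)$.
\end{theorem}

We begin with the tournament on which both of our reductions are built.

\paragraph*{A tournament that encodes a permutation.}
Let $r$ be a power of $2$. We define an order $\prec$ on $n=128r$ players. It is divided into intervals called \emph{blocks}, and the first player of a block is its \emph{head}. The blocks form eleven consecutive \emph{layers}, listed here from strongest to weakest.
\[
\begin{array}{l|ccccccc|ccc|c}
\text{block}&G_i&V_{i,3}&U_{i,3}&V_{i,2}&U_{i,2}&U_{i,1}&V_{i,1}&\{x_i\}&\{y_i\}&H_i&W\\ \hline
\text{head}&g_i&v_{i,3}&u_{i,3}&v_{i,2}&u_{i,2}&u_{i,1}&v_{i,1}&x_i&y_i&h_i&\fav\\
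\text{size}&32&4&4&2&2&1&1&1&1&16&64r
\end{array}
\]
The last layer is the single block $W$. Every other layer has one block for each $i\in[r]$. In the first seven layers the blocks appear in the order $i=1,\dots,r$. In the next three they appear in the \emph{reverse} order $i=r,\dots,1$.

The \emph{base tournament} $D_0$ has exactly the following $8r+1$ back arcs:
\[
x_iu_{i,l},\qquad y_iv_{i,l},\qquad h_ix_i,\qquad h_ig_i\qquad(i\in[r],\ l\in[3]),\qquad\text{and}\qquad \fav h_r .
\]

To describe seedings, we let the name of a block stand for a subtree that holds exactly that block, in any arrangement. We write $\pair AB$ for a subtree whose two halves are $A$ and $B$, in either order.

\begin{definition}
The \emph{dice} are the eight-player subtrees
\[
\mathcal X_i=\pair{\pair{\pair{x_i}{U_{i,1}}}{U_{i,2}}}{U_{i,3}},\qquad
\mathcal Y_j=\pair{\pair{\pair{y_j}{V_{j,1}}}{V_{j,2}}}{V_{j,3}} .
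\]
A seeding is \emph{canonical}, with permutation $\pi$ of $[r]$, if one half of $T$ holds $W$ and the other half consists, in any arrangement, of the $r$ \emph{cells}
\[
\mathcal C_i=\pair{\pair{\pair{\mathcal X_i}{\mathcal Y_{\pi(i)}}}{H_i}}{G_i}.
\]
The winner of the half containing the cells is the \emph{finalist}.
\end{definition}

Every permutation belongs to some canonical seeding.

\begin{lemma}\label{lem:rigid}
A seeding makes $\fav$ win in $D_0$ if and only if it is canonical.
\end{lemma}

\begin{proof}
In a canonical seeding the dice are won by the players $x_i$ and $y_j$. Then $x_i$ beats $y_{\pi(i)}$, and $h_i$ beats $x_i$ and $g_i$. The finalist is $h_r$, who loses to $\fav$.

Conversely, fix a seeding under which $\fav$ wins. Let $S(p)$ be the set of players in the largest subtree won by $p$. It consists of $p$ and the sets $S(q)$ of the players $q$ eliminated by $p$. If $p$ loses in round $h$, then $|S(p)|=2^{h-1}$. Call a block $Q$ with head $q$ \emph{closed} if $S(q)=Q$. We repeatedly use the following fact.

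\begin{quote}
$(*)$ Let $Q$ be a block in the first seven layers, with head $q$, and suppose that all earlier blocks are closed. Then $Q\subseteq S(q)$, and $q$ is eliminated through the unique back arc entering it.
\end{quote}
Indeed, members of a closed block eliminate only members of that block. No back arc enters $Q\setminus\{q\}$, so each player of this set is eliminated by an earlier member of $Q$. Induction along $Q$ gives $Q\subseteq S(q)$. No earlier player eliminates $q$, which proves the second assertion.

\emph{Step 1: the halves.} Players of $W\setminus\{\fav\}$ beat only players of that set, and the only other player that $\fav$ beats is $h_r$. Hence $N\setminus W\subseteq S(h_r)$. Since $|S(h_r)|\le n/2$, the two halves of $T$ hold $W$ and $N\setminus W$.

\emph{Step 2: the cells.} We prove by induction on $i$ that $h_i$ wins a subtree holding exactly $H_i$, that it beats $x_i$ in round $5$ and $g_i$ in round $6$, and that $G_i$ is closed.

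By $(*)$, we have $G_i\subseteq S(g_i)$, and $h_i$ eliminates $g_i$ in round $6$ or later. Let $C$ be the set of players in the subtree of height $6$ won by $h_i$. It is disjoint from $W$. It is also disjoint from each $H_{i'}$ with $i'<i$, since that block lies in the subtree of height $6$ won by $h_{i'}$. Thus every player of $C$ that follows $h_i$ in $\prec$ belongs to $H_i\setminus\{h_i\}$. No back arc leaves this set of $15$ players. Consequently, each of the first six opponents $p$ of $h_i$, other than $x_i$ and $g_i$, satisfies $S(p)\subseteq H_i\setminus\{h_i\}$.

The opponents in rounds $5$ and $6$ have $|S(p)|=16$ and $|S(p)|=32$, so they are $x_i$ and $g_i$, in this order. It follows that $S(g_i)=G_i$. The first four opponents account for $1+2+4+8=15$ players, hence for all of $H_i\setminus\{h_i\}$. This completes the induction.

Call the $16r$ players outside $W$ and the blocks $G_i,H_i$ the \emph{middle players}. By Step 2 they are partitioned by the sets $S(x_1),\dots,S(x_r)$. In particular, in the first four rounds they meet only each other.

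\emph{Step 3: the dice.} We prove by induction on $j$ that $y_j$ beats $v_{j,1},v_{j,2},v_{j,3}$ in the first three rounds, with $v_{j,3}$ last, and that $V_{j,3}$ is closed. By $(*)$, we have $V_{j,3}\subseteq S(v_{j,3})$, and $y_j$ eliminates $v_{j,3}$ in round $3$ or later. Apart from the three heads, the only middle players that $y_j$ can beat are the $y_{j'}$ with $j'<j$, and these win their first three matches. So the first three opponents of $y_j$ are the three heads. The third is $v_{j,3}$, and $V_{j,3}$ is closed.

The same induction now applies to $x_i$ and $U_{i,3}$. The middle players that follow $x_i$ are the $y_j$ and the $x_{i'}$ with $i'<i$, and all of them win their first three matches.

Next apply $(*)$ to the blocks $V_{j,2}$ and then to the blocks $U_{i,2}$, in order. Each head loses in round $2$ or later, hence exactly in round $2$, and so its block is closed. This leaves round $1$ for $v_{j,1}$ and $u_{i,1}$. All $2r$ dice therefore occur as subtrees. Finally, $S(x_i)$ consists of two dice and contains no $x_{i'}$ with $i'\ne i$. Its second die is thus $\mathcal Y_{\pi(i)}$, for a permutation $\pi$.
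\end{proof}

\paragraph*{Testing the permutation.}
A \emph{test} is a pair $(I,J)$ of subsets of $[r]$. A permutation $\pi$ \emph{passes} it if $\pi(I)\cap J\ne\emptyset$.

\begin{lemma}\label{lem:tests}
Given $m'$ tests on $[r]$, where $r$ is a power of $2$, one can construct in polynomial time an STF instance that is a yes-instance exactly when some permutation passes all the tests. It has $128r$ players, $m'+2$ digraphs, at most $11r+1$ private pairs, and an acyclic shared digraph.
\end{lemma}

\begin{proof}
The first digraph is $D_0$, so by Lemma~\ref{lem:rigid} we need only consider canonical seedings. The second digraph has only the back arcs $\fav g_i$, for $i\in[r]$. In it the finalist is $g_1$, and $\fav$ wins. These two digraphs have no back arc in common, so the shared digraph is acyclic.

For each test $(I,J)$ we add the digraph whose back arcs are
\begin{itemize}
\item $\fav g_i$, $h_ix_i$ and $h_ig_i$ for all $i$;
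\item $x_iu_{i,1}$, $x_iu_{i,2}$, $x_iu_{i,3}$ for $i\in I$, and $u_{i,3}g_i$ for $i\notin I$;
\item $v_{j,2}v_{j,3}$ for $j\in J$, and $y_jv_{j,1}$, $y_jv_{j,2}$, $y_jv_{j,3}$ for $j\notin J$.
\end{itemize}
Here $\mathcal X_i$ is won by $x_i$ if $i\in I$ and by $u_{i,3}$ otherwise. Likewise $\mathcal Y_j$ is won by $v_{j,2}$ if $j\in J$ and by $y_j$ otherwise. Since $u_{i,3}\prec v_{j,2}\prec x_i\prec y_j$, the winner of $\mathcal C_i$ is
\[
u_{i,3}\ \text{ if } i\notin I,\qquad h_i\ \text{ if } i\in I,\ \pi(i)\notin J,\qquad g_i\ \text{ if } i\in I,\ \pi(i)\in J .
\]
The finalist is the earliest of the cell winners. So $\fav$ wins if and only if some cell $\mathcal C_i$ is won by $g_i$, that is, if and only if $\pi$ passes the test.

Every private pair is a back arc in some digraph. Besides the back arcs of $D_0$, we used only the $3r$ arcs $\fav g_i$, $u_{i,3}g_i$ and $v_{i,2}v_{i,3}$.
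\end{proof}

\paragraph*{From formulas to words.}
Let $\varphi$ be a formula as in Proposition~\ref{prop:eth}, with $\nu$ sufficiently large. Put $w=\lfloor(\log\nu)/6\rfloor$, and let $d$ be the power of $2$ with $\nu\le dw<2\nu$. By adding unused variables and repeating clauses and literals, we may assume that there are $dw$ variables and $dw$ clauses, each with exactly three literals. Split the variables into $d$ groups of size $w$, indexed by $R_1=[d]$. Split the clauses in the same way, with index set $R_2=[2d]\setminus[d]$.

Each position $i\in R_1$ is to receive a word $z_i$ from $\Sigma_1=\{0,1\}^w$, giving values to its variables. Each position $i\in R_2$ is to receive a word $z_i$ from $\Sigma_2=(\{0,1\}^3\setminus\{000\})^w\subseteq\{0,1\}^{3w}$, giving values to its literal occurrences. Suppose that an occurrence $e$ is bit $s'$ of position $i'\in R_2$, and that its variable is bit $s$ of position $i\in R_1$. Define
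\begin{equation}\label{eq:residual}
\Delta_e=\begin{cases}z_{i'}[s']-z_i[s]&\text{if the literal is positive,}\\ z_{i'}[s']+z_i[s]-1&\text{if it is negative.}\end{cases}
\end{equation}
Then $\Delta_e\in\{-1,0,1\}$, and $\varphi$ is satisfiable if and only if some choice of words makes every $\Delta_e$ zero.

We turn choices of words into permutations as follows. Suppose that $[r]$, with $r=O(d)$, is partitioned into at most three \emph{sorts} $R_\sigma$, each with an ordered alphabet $\Sigma_\sigma$ of size at most $2^{3w}\le\sqrt\nu$. A \emph{stock} is a list $\omega_1,\dots,\omega_r$ with $\omega_j\in\Sigma_\sigma$ for $j\in R_\sigma$ that is nondecreasing within each sort. A stock is determined by its multiplicities, which gives the following.

\begin{observation}\label{obs:stock}
There are at most $(r+1)^{3\sqrt\nu}$ stocks, and they can be listed in time $2^{o(\nu)}$. The choices of words are exactly the lists $z_i=\omega_{\pi(i)}$, where $\omega$ is a stock and $\pi$ is a permutation that preserves sorts.
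\end{observation}

\begin{proof}[Proof of Theorem~\ref{thm:stf}]
Let $r=2d$ and fix a stock $\omega$. The tests $(\{i\},R_\sigma)$, for $i\in R_\sigma$, express that $\pi$ preserves sorts. For each occurrence $e$ as in~\eqref{eq:residual}, two values $(\beta,\beta')$ of $(z_i[s],z_{i'}[s'])$ make $\Delta_e$ nonzero. We forbid each of them by the test
\[
I=\{i,i'\},\qquad J=\{j\in R_1:\omega_j[s]\ne\beta\}\cup\{j\in R_2:\omega_j[s']\ne\beta'\}.
\]
There are $r+6dw=O(r\log r)$ tests. By Observation~\ref{obs:stock}, $\varphi$ is satisfiable if and only if, for some stock, some permutation passes them all.

Lemma~\ref{lem:tests} now gives $2^{o(\nu)}$ instances of the required form, each of size polynomial in $\nu$. They have $n=O(\nu/\log\nu)$ players, so $n\log n=O(\nu)$. For a small enough $c$, the stated running time contradicts Proposition~\ref{prop:eth}.
\end{proof}

\section{Application to PTF}

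\begin{theorem}\label{thm:ptf}
Assuming ETH, there is $c>0$ such that PTF cannot be solved in time $2^{cn\log n}L^{O(1)}$, even if the certainty digraph is acyclic and at most $n$ pairs are uncertain.
\end{theorem}

We reduce formulas to the following problem, and then encode that problem by perturbing $D_0$.

\defprob{Permuted Inner Product}
{Positive integers $a_1,\dots,a_r$, $b_1,\dots,b_r$ and $t$, in binary.}
{Is there a permutation $\pi$ of $[r]$ with $\sum_i a_ib_{\pi(i)}=t$?}

\begin{lemma}\label{lem:pip}
From a 3-CNF formula $\varphi$ with at most $\nu$ variables and at most $\nu$ clauses, one can compute in time $2^{o(\nu)}$ a list of \textsc{Permuted Inner Product} instances that contains a yes-instance if and only if $\varphi$ is satisfiable. In each instance, $r=O(\nu/\log\nu)$ is a power of $2$ and the integers have $O(\nu)$ bits.
\end{lemma}

\begin{proof}
We use the words of Section~\ref{sec:stf}. The difficulty is that a position has just one coefficient $a_i$, while the bits of its word must enter unrelated constraints. We separate these bits by using different moduli.

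\emph{Step 1: one congruence.} Put the occurrence $e$ in~\eqref{eq:residual} into the \emph{lane} $\lambda=(s,s')\in[w]\times[3w]$. Let $e_0,\dots,e_{d_\lambda-1}$ be the occurrences in lane $\lambda$, and set $\Delta_\lambda=\sum_j2^j\Delta_{e_j}$. Then $|\Delta_\lambda|<2^{d_\lambda}$. Moreover, $\Delta_\lambda=0$ only if all its terms vanish: if $j$ is the first index of a nonzero term, then $\Delta_\lambda$ is an odd multiple of $2^j$. Collecting terms, we obtain integers $c_{i,\lambda}$ and $t_\lambda$, independent of the words, such that
\[
\Delta_\lambda=\sum_{i\in R_1}c_{i,\lambda}\,z_i[s]+\sum_{i\in R_2}c_{i,\lambda}\,z_i[s']-t_\lambda .
\]

Assign the first $3w^2$ primes to the lanes. Let $M_\lambda$ be the least power of the prime of $\lambda$ that exceeds $2^{d_\lambda}$, and let $M=\prod_\lambda M_\lambda$. Since $\sum_\lambda d_\lambda=3dw$, we have $\log M\le 3dw+O(w^2\log w)$. By the Chinese remainder theorem we can compute integers $a_i$, $t$ and $b(z)$ in $[0,M)$ such that, modulo $M_\lambda$ for every lane $\lambda=(s,s')$,
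\[
a_i\equiv c_{i,\lambda},\qquad t\equiv t_\lambda,\qquad b(z)\equiv z[s]\ \ (z\in\Sigma_1),\qquad b(z)\equiv z[s']\ \ (z\in\Sigma_2).
\]
Then $\sum_i a_ib(z_i)-t\equiv\Delta_\lambda\pmod{M_\lambda}$. As $|\Delta_\lambda|<M_\lambda$, all the $\Delta_e$ vanish if and only if
\begin{equation}\label{eq:quotient}
\sum_{i\in R_1\cup R_2}a_ib(z_i)=t+qM\quad\text{for some integer } q.
\end{equation}

\emph{Step 2: one equation.} Any $q$ in~\eqref{eq:quotient} satisfies $0\le q<2dM$, and $2dM\le2^{6dw}$ for large $\nu$. So $q$ can be written with $2d$ digits in base $B=2^{3w}$. Add a third sort $R_3$ of $2d$ positions, with alphabet $\Sigma_3=\{0,\dots,B-1\}$ and with $b(z)=z$ on this alphabet. Give its positions the coefficients $a_i=-M,-MB,\dots,-MB^{2d-1}$. With $r=4d$, the formula is satisfiable if and only if some choice of words has $\sum_{i\in[r]}a_ib(z_i)=t$.

For each stock $\omega$, put $b_j=b(\omega_j)$. By Observation~\ref{obs:stock}, it remains to express that $\sum_ia_ib_{\pi(i)}=t$ for some $\pi$ that preserves sorts.

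\emph{Step 3: removing sorts and signs.} Let $\sigma_i\in\{1,2,3\}$ be the sort of $i$. Let $\Lambda$ be the largest of the numbers $|a_i|,b_j,t$, and let $K=5r\Lambda$. Output the positive integers
\[
a'_i=a_i+K\sigma_i,\qquad b'_j=b_j+K\sigma_j,\qquad t'=t+K\sum_i\sigma_i(a_i+b_i)+K^2\sum_i\sigma_i^2 .
\]
For any permutation $\pi$, writing $\delta_i=\sigma_{\pi(i)}-\sigma_i$, we have
\[
\sum_ia'_ib'_{\pi(i)}-t'=\Big(\sum_ia_ib_{\pi(i)}-t\Big)+K\sum_i\delta_i\,(a_i-b_{\pi(i)})-\frac{K^2}2\sum_i\delta_i^2 .
\]
If $\pi$ preserves sorts, only the first term remains. Otherwise at least two of the $\delta_i$ are nonzero, because they sum to zero. The right side is then at most $2r\Lambda^2+4r\Lambda K-K^2<0$. So the solutions of the output instance are exactly the sort-preserving solutions from Step 2. All the integers have $O(\nu)$ bits.
\end{proof}

\begin{lemma}\label{lem:odds}
An instance of \textsc{Permuted Inner Product} in which $r$ is a power of $2$ can be transformed in polynomial time into an equivalent PTF instance with $128r$ players, $19r+1$ uncertain pairs and an acyclic certainty digraph.
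\end{lemma}

\begin{proof}
Let $\Lambda$ be the largest of the integers $a_i,b_j,t$, and put
\[
\eta=\frac1{100r},\qquad \xi=\frac{\eta^5}{\Lambda^2},\qquad \hat a_i=\xi a_i,\qquad \hat b_j=\xi b_j .
\]
Thus $0<\hat a_i,\hat b_j\le\eta^5$. Define
\[
Z(\pi)=\prod_{i\in[r]}\big(1+\hat a_i\hat b_{\pi(i)}\big),\qquad Z^*=1+\xi^2t\le2 .
\]
We will make the winning probability of a canonical seeding equal to a constant minus $\frac\eta8(Z(\pi)-Z^*)^2$.

We use the players and the order of Section~\ref{sec:stf}. Each back arc of $D_0$ gets probability $1-\eta$. Below we give $11r$ further back arcs a probability in $(0,\eta]$. In every other pair, the earlier player wins with certainty. The certainty digraph is therefore acyclic.

\emph{The dice.} Set $P(u_{i,l},u_{i,l'})=\eta$ for $l<l'$, and $P(v_{j,1},v_{j,2})=\eta$. The die $\mathcal X_i$ is won by $x_i$ with probability $(1-\eta)^3$. It is won by $u_{i,l}$ with probability $\mu_l$, where
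\[
\mu_1=\eta^3,\qquad \mu_2=2\eta^2(1-\eta),\qquad \mu_3=1-(1-\eta)^3-\mu_1-\mu_2\ge\eta .
\]
In particular, every $\mu_l$ is at least $\eta^3$.

In $\mathcal Y_j$, the player $v_{j,1}$ reaches round $3$ with probability $\rho_1=\eta^2$, and $v_{j,2}$ does so with probability $\rho_2=2\eta(1-\eta)$. For $l=1,2$, set
\[
P(v_{j,l},v_{j,3})=(1-\eta)^3\,(\hat b_j)^l/\rho_l\in(0,\eta].
\]
Then $\mathcal Y_j$ is won by $y_j$, $v_{j,1}$ and $v_{j,2}$ with probabilities $(1-\eta)^3$, $(1-\eta)^3\hat b_j$ and $(1-\eta)^3\hat b_j^2$, respectively.

\emph{The cells.} Define
\[
\tau_{i,1}=\frac{\hat a_i}{1-\hat a_i},\qquad
\tau_{i,2}=\frac{2\hat a_i-\hat a_i^2}{1-2\hat a_i}-\tau_{i,1},\qquad
\tau_{i,3}=\frac{\hat a_i^2}{1-2\hat a_i}.
\]
These numbers are positive, and their sum is $2\hat a_i/(1-2\hat a_i)\le4\eta^5$. For $l\in[3]$, set
\[
P(u_{i,l},g_i)=(1-\eta)^5\,\tau_{i,l}/\mu_l\in(0,\eta].
\]

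Consider the cell $\mathcal C_i$, and write $j=\pi(i)$ and $\kappa=(1-\eta)^8$. The winners of its two dice meet according to the order
\[
v_{j,3}\prec u_{i,3}\prec v_{j,2}\prec u_{i,2}\prec u_{i,1}\prec v_{j,1}\prec x_i\prec y_j .
\]
The survivor is never $y_j$, and it certainly beats $h_i$ unless it is $x_i$. Within the cell, only $h_i$ and the $u_{i,l}$ can beat $g_i$. The winner of the cell thus has the following distribution, with the remaining probability going to $g_i$:
\[
\begin{array}{c|c|c|c}
h_i&u_{i,1}&u_{i,2}&u_{i,3}\\ \hline
\rule{0pt}{2.8ex}\kappa&\kappa\tau_{i,1}(1+\hat b_j)&\kappa\tau_{i,2}(1+\hat b_j)&\kappa\tau_{i,3}(1+\hat b_j+\hat b_j^2)
\end{array}
\]
Adding the first two entries, and then all four, gives
\begin{equation}\label{eq:cell}
\Pr[h_i\text{ or }u_{i,1}\text{ wins }\mathcal C_i]=\kappa\,\frac{1+\hat a_i\hat b_j}{1-\hat a_i},\qquad
\Pr[g_i\text{ does not win }\mathcal C_i]=\kappa\,\frac{(1+\hat a_i\hat b_j)^2}{1-2\hat a_i}.
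\end{equation}

\emph{The final.} Different cells are independent, and all matches between their winners follow $\prec$. Put $C_1=\kappa^r/\prod_i(1-\hat a_i)$ and $C_2=\kappa^r/\prod_i(1-2\hat a_i)$. Both are at least $\kappa^r\ge1-8r\eta>1/2$. By~\eqref{eq:cell}, the finalist is
\begin{itemize}
\item $h_r$ with probability $\kappa^r$;
\item one of the $u_{i,1}$ with probability $C_1Z(\pi)-\kappa^r$;
\item one of the $g_i$ with probability $1-C_2Z(\pi)^2$.
\end{itemize}
In all other cases it is some $u_{i,2}$ or $u_{i,3}$, and $\fav$ loses. For every $i$, set
\[
P(\fav,u_{i,1})=f_1:=\frac{\eta Z^*}{4C_1}\in(0,\eta],\qquad P(\fav,g_i)=f_2:=\frac{\eta}{8C_2}\in(0,\eta/4].
\]
This completes the definition of $P$. Under a canonical seeding, $\fav$ certainly wins its own half, so its winning probability is
\begin{equation}\label{eq:parabola}
(1-\eta)\kappa^r+f_1\big(C_1Z(\pi)-\kappa^r\big)+f_2\big(1-C_2Z(\pi)^2\big)=p_0-\frac\eta8\big(Z(\pi)-Z^*\big)^2 .
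\end{equation}
Here $p_0=(1-\eta-f_1)\kappa^r+f_2+\eta(Z^*)^2/8$ is less than $1$ and does not depend on $\pi$. We choose
\[
p^*=p_0-\eta\xi^4/32 .
\]
All these numbers are rationals that can be computed in polynomial time.

\emph{Correctness.} There are $(8r+1)+6r+3r+2r=19r+1$ uncertain pairs, and each disagrees with $D_0$ with probability at most $\eta$. So the random tournament digraph equals $D_0$ with probability at least $4/5$. By Lemma~\ref{lem:rigid}, canonical seedings succeed with probability at least $4/5$, and all others with probability at most $1/5$. In particular, $p_0\ge4/5$ and $p^*>1/5$. By~\eqref{eq:parabola}, a seeding therefore reaches $p^*$ if and only if it is canonical and
\begin{equation}\label{eq:close}
|Z(\pi)-Z^*|\le\xi^2/2 .
\end{equation}

Let $s=\sum_ia_ib_{\pi(i)}$. Since $\xi s\le r\eta^5\le1/2$, we have
\[
1+\xi^2s\le Z(\pi)\le\exp(\xi^2s)\le1+\xi^2s+\xi^4s^2\le1+\xi^2(s+\tfrac14).
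\]
Hence $(Z(\pi)-Z^*)/\xi^2$ lies between $s-t$ and $s-t+\frac14$. As $s-t$ is an integer, \eqref{eq:close} holds exactly when $s=t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptf}]
Lemmas~\ref{lem:pip} and~\ref{lem:odds} reduce the satisfiability of $\varphi$ to $2^{o(\nu)}$ instances of PTF of the required form. Each has size polynomial in $\nu$ and satisfies $n\log n=O(\nu)$. For a small enough $c$, the stated running time contradicts Proposition~\ref{prop:eth}.
\end{proof}

\section{A Matching Algorithm}

\begin{theorem}\label{thm:alg}
STF and PTF can be solved in time $2^{O(k\log k)}L^{O(1)}$, where $k=k_1+k_2$.
\end{theorem}

The algorithm of~\cite{BGRS} guesses a separate labeling of the bracket for each input digraph. We instead list a family of seedings that serves all the digraphs at once.

\begin{lemma}\label{lem:family}
Given an order $\prec$ on $N$ and a set $A$ of $q$ players containing $\fav$, one can list in time $2^{O(q\log q)}n^{O(1)}$ a family $\mathcal F$ of seedings with the following property. For every seeding $\gamma$ there is $\gamma'\in\mathcal F$ such that, in every tournament digraph whose back arcs have both ends in $A$, the player $\fav$ wins under $\gamma$ if and only if it wins under $\gamma'$.
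\end{lemma}

\begin{proof}
The players of $A$ cut $N\setminus A$ into at most $q+1$ intervals. These intervals and the singletons of $A$ are the \emph{types}, which inherit the order $\prec$. In a digraph as in the statement, every match involving a player outside $A$ follows $\prec$. So, once the digraph is fixed, the types of two opponents determine the type of the winner.

For a seeding, let $T'$ be the union of the paths from the leaves holding $A$ to the root. It has $q-1$ \emph{branching vertices}, which have two children in $T'$. Partition $T'$ into $2q-1$ paths. Each starts at a leaf or a branching vertex, and ends just below the next branching vertex above it, or at the root if there is none. The \emph{side} of such a path $Q$ is the set of leaves of $T$ that descend from its top vertex but not from its bottom vertex. The sides partition the leaves holding $N\setminus A$. The \emph{signature} of the seeding records
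\begin{enumerate}
\item the unordered binary tree, with leaves labeled by $A$, obtained by contracting the paths;
\item the heights of the branching vertices;
\item for each path $Q$ with a nonempty side, the earliest type $t_Q$ placed on that side.
\end{enumerate}

For a fixed digraph, the signature determines the type of the winner at both ends of every path, by induction from the leaves. At the bottom of a path, the winner is either a specified player of $A$ or the winner of a match between the top players of two lower paths. At the top of $Q$, its type is the earlier of $t_Q$ and the type at the bottom, because every intervening match involves a player outside $A$. If the side is empty, the two ends coincide. Since $\{\fav\}$ is a type, it suffices to put in $\mathcal F$ one seeding for each signature that occurs.

The number of candidate signatures is at most $(2q)^q(\log n)^{q-1}(q+1)^{2q-1}$. This is $2^{O(q\log q)}n^{O(1)}$, because $(\log n)^q\le q!\exp(\log n)\le q!\,n^2$. Discard a candidate unless its heights lie in $[\log n]$ and increase strictly towards the root. Otherwise embed its tree in $T$ with these heights. The sizes of the sides do not depend on the embedding.

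Mark one leaf in each nonempty side. The marked leaf of $Q$ accepts the players of type $t_Q$. The other leaves of that side accept the players outside $A$ whose type is $t_Q$ or later. Rearranging players within a side preserves the signature. So the candidate occurs if and only if $N\setminus A$ has a perfect matching to accepting leaves. Such a matching can be found in polynomial time, and it gives the seeding.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Extend the shared or certainty digraph arbitrarily to a tournament digraph. Its feedback arc set number is at most $k$. An order with at most $k$ back arcs can be found in time $3^kn^{O(1)}$, by the standard branching on which arc of a directed triangle to reverse. Let $A$ consist of $\fav$, the ends of these back arcs, and the ends of the private or uncertain pairs. Then $|A|\le4k+1$, and every extension of the shared or certainty digraph has all its back arcs inside $A$.

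By Lemma~\ref{lem:family}, each seeding succeeds in exactly the same extensions as some member of $\mathcal F$. It thus suffices to evaluate the members of $\mathcal F$. For STF we play out the $m$ brackets. For PTF we compute the distribution of the winner at each vertex of $T$, from the leaves upwards. This takes polynomial time, since all denominators divide the product of the input denominators.
\end{proof}

\section{Concluding remarks and future work}

Under ETH, the parameter dependence in both main theorems of~\cite{BGRS} can be lowered to $2^{O(k\log k)}$ and no further. Two features of our hard instances are needed for the bounds in terms of $n$.

First, STF needs many digraphs. A dynamic program can store, for each set of players that could fill a subtree, the attainable $m$-tuples of winners. It runs in time $3^nn^{2m}L^{O(1)}$, so Theorem~\ref{thm:stf} cannot hold with $m=o(n)$. Second, PTF needs a target below $1$. For $p^*=1$ it is enough to store the attainable supports of the winner's distribution, which takes time $5^nL^{O(1)}$.

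Our results do not settle whether the case $p^*=1$, or TF itself, can be solved in time $2^{O(k)}L^{O(1)}$. Also, Theorem~\ref{thm:ptf} relies on probabilities with polynomially many bits. It would be interesting to know whether exhaustive search remains optimal when every uncertain match is a fair coin toss.

\begin{thebibliography}{99}

\bibitem{Aziz} H. Aziz, S. Gaspers, S. Mackenzie, N. Mattei, P. Stursberg and T. Walsh. Fixing a balanced knockout tournament. In \emph{AAAI}, 2014.

\bibitem{BGRS} V. Bla\v{z}ej, S. Gupta, M. S. Ramanujan and P. Strulo. On controlling knockout tournaments without perfect information. arXiv:2408.15068, 2024.

\bibitem{Cygan} M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki and A. Soca\l a. Tight lower bounds on graph embedding problems. \emph{J. ACM}, 64(3), 2017.

\bibitem{GRSZ} S. Gupta, S. Roy, S. Saurabh and M. Zehavi. When rigging a tournament, let greediness blind you. In \emph{IJCAI}, 2018.

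\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem{KG} E. J. Kim and D. Gon\c{c}alves. On exact algorithms for permutation CSP. arXiv:1203.2801, 2012.

\bibitem{KimVW} M. P. Kim and V. Vassilevska Williams. Fixing tournaments for kings, chokers, and more. In \emph{IJCAI}, 2015.

\bibitem{Liu} Y. Liu, J. Peng, Z. Wang and M. Xiao. The role of degrees and acyclic neighborhoods in the complexity of tournament fixing. arXiv:2602.13422, 2026.

\bibitem{LMS} D. Lokshtanov, D. Marx and S. Saurabh. Slightly superexponential parameterized problems. \emph{SIAM J. Comput.}, 47(3), 2018.

\bibitem{RS} M. S. Ramanujan and S. Szeider. Rigging nearly acyclic tournaments is fixed-parameter tractable. In \emph{AAAI}, 2017.

\bibitem{Shamir} A. Shamir. An efficient identification scheme based on permuted kernels. In \emph{CRYPTO}, 1989.

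\bibitem{Socala} A. Soca\l a. Tight lower bound for the channel assignment problem. arXiv:1407.7162, 2014.

\bibitem{Vu} T. Vu, A. Altman and Y. Shoham. On the complexity of schedule control problems for knockout tournaments. In \emph{AAMAS}, 2009.

\bibitem{Zehavi} M. Zehavi. Tournament fixing parameterized by feedback vertex set number is FPT. In \emph{AAAI}, 2023.

\end{thebibliography}

\end{document}
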